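# Neyman's confidence interval is valid on every Hadamard space

Claude

*Autonomous unpublished manuscript*

**Abstract**: For outcomes in a metric space, the absolute average treatment effect is the distance between the Fréchet means of the two potential outcomes. We prove that in stratified randomized experiments, Neyman's confidence interval is asymptotically valid for this estimand on every Hadamard space, at all confidence levels of 80% or more. The interval uses the ordinary normal quantile and a standard error computed from pairwise distances. Validity is uniform over all such spaces, which may be singular or infinite-dimensional and may change with the sample size. We assume only overlap and that no single unit dominates the variance. The critical value cannot be lowered. The result follows from a general tail bound for convex criteria, which also gives confidence sets for the absolute median treatment effect with no condition on the outcomes.

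***Keywords***: Causal inference; Fréchet mean; Geometric median; Hadamard space; Randomization inference; Stratification.

## 1 Introduction

The standard analysis of a randomized experiment goes back to Neyman (1923): report the difference in means, plus or minus 1.96 times a conservative standard error. Its justification needs only the randomization and a finite-population central limit theorem (Li and Ding, 2017). For outcomes such as trees, covariance matrices or distributions, Shin, Kim, Lee and Oh (2024) introduced the absolute average and median treatment effects (AATE and AMTE) and proved that stratified estimators of them are consistent. They assessed bootstrap intervals by simulation, and asked for asymptotic theory that would give intervals without resampling.

Central limit theorems for Fréchet means are available on manifolds (Bhattacharya and Patrangenaru, 2005) and on certain stratified spaces, where the limit need not be Gaussian (Hotz et al., 2013; Mattingly et al., 2023). In causal inference, Kurisu et al. (2024) bootstrap the Fréchet criterion, and Kurisu et al. (2025) study the size of an effect through an embedding in Hilbert space. Miyazaki (2026) obtains uniformly valid confidence sets for Fréchet means under uniform Donsker conditions, while Takatsu and Kuchibhotla (2026) invert loss comparisons after splitting the sample. On general Hadamard spaces there are dimension-free risk and concentration bounds for independent observations (Escande, 2023; Brunel and Serres, 2025), and the risk bounds now have sharp constants (Schötz, 2026; Boukhateb et al., 2026). These do not give the normal critical value. For example, a sharp risk bound and Chebyshev's inequality give 4.47 in place of 1.96.

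We show that 1.96 suffices. To our knowledge, this is the first Gaussian calibration for Fréchet means that holds uniformly over all Hadamard spaces. It requires no smoothness, compactness, entropy bound or convergence of the populations, and the number of strata is unrestricted. In this generality the estimator need not have a limit law, and it cannot be bounded by a Hilbert-space sample mean (Example 3). We prove instead that its squared error is asymptotically dominated by a Gaussian quadratic form plus a constant, whose total mean is Neyman's variance bound. An inequality of Székely and Bakirov (2003) then shows that the real line is the least favorable space.

## 2 Background

### 2.1 Causal inference

There are $N$ units, with fixed potential outcomes $r_{Ti},r_{Ci}$ in a metric space $(M,d)$. They are divided into strata $I_1,\dots,I_\Xi$ of sizes $N_s$. Independently across strata, a uniformly random set of $m_{Ts}\ge1$ units of $I_s$ is treated, and the other $m_{Cs}\ge1$ units are controls. Let $Z_i$ be the treatment indicator. Put $\lambda_s=N_s/N$ and $\pi_s=m_{Ts}/N_s$, and write $\pi_i=\pi_s$ for $i\in I_s$. A sum over $i\sim j$ runs over unordered pairs of distinct units in a common stratum $s$.

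Asymptotic statements concern a sequence of experiments indexed by $n$, an index we usually suppress. Everything, including $M$, may depend on $n$. Such statements assume *overlap*: $\eta\le\pi_s\le1-\eta$ for a fixed $\eta>0$.

### 2.2 Geometric preliminaries

We call a function $f$ on a geodesic space *strongly convex* if, on every geodesic $(q_t)_{0\le t\le1}$,
$$f(q_t)\le(1-t)f(q_0)+tf(q_1)-t(1-t)d(q_0,q_1)^2 .$$
A *Hadamard space* is a complete geodesic space in which every $d(\cdot,y)^2$ is strongly convex. Examples include Hilbert and hyperbolic spaces, phylogenetic tree space, positive definite matrices with the affine-invariant metric, and the Wasserstein space over $\mathbb R$. Products and closed convex subsets of Hadamard spaces are Hadamard.

We use the following standard facts (Sturm, 2003). A continuous strongly convex $f$ has a unique minimizer $p$, and $f\ge f(p)+d(\cdot,p)^2$. The Fréchet mean $b(\nu)$ of a probability measure $\nu$ satisfies Jensen's inequality for continuous convex functions, and $d(b(\nu),b(\nu'))\le W_1(\nu,\nu')$. Finally,
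$$d(\cdot,y)^2-d(\cdot,y')^2\ \text{ is }\ 2d(y,y')\text{-Lipschitz}.\tag{1}$$
This implies the *quadrilateral inequality*: the squared diagonals of a quadrilateral sum to at most the sum of its squared sides.

### 2.3 Gaussian quadratic forms

Székely and Bakirov (2003) proved that a positive semidefinite quadratic form $Q$ in centered Gaussian variables with $EQ=1$ satisfies
$$\mathrm{pr}(Q>t)\le\mathrm{pr}(\chi_1^2>t)\qquad(t\ge1.537).\tag{2}$$
Throughout, $0<\alpha\le0.2$ and $z=\Phi^{-1}(1-\alpha/2)$, so that $z^2>1.64$.

## 3 Inference for absolute average and median treatment effects

### 3.1 Estimators and standard errors

Let $M$ be Hadamard. For $a\in\{T,C\}$, let $\mu_a$ be the Fréchet mean of $r_{a1},\dots,r_{aN}$. Let $\hat\mu_a$ be the Fréchet mean of the outcomes observed in arm $a$, with weight $\lambda_s/m_{as}$ on each unit of stratum $s$. The estimand and the estimator of Shin et al. (2024) are
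$$\mathrm{AATE}=d(\mu_T,\mu_C),\qquad T_2=d(\hat\mu_T,\hat\mu_C).$$
Define
$$S_{as}^2=\frac{\sum_{i<j\in I_s}d(r_{ai},r_{aj})^2}{N_s(N_s-1)},\qquad \sigma_a^2=\sum_s\lambda_s^2\Big(\frac1{m_{as}}-\frac1{N_s}\Big)S_{as}^2 .$$
When $m_{as}\ge2$, let $\hat S_{as}^2$ be the same pairwise statistic for the $m_{as}$ observed outcomes, and define $\hat\sigma_a^2$ by substitution. It is unbiased for $\sigma_a^2$. On $\mathbb R$, $\hat S_{as}^2$ is the usual sample variance.

**Theorem 1.** *In every experiment, $E\,d(\hat\mu_a,\mu_a)^2\le\sigma_a^2$ and $E(T_2-\mathrm{AATE})^2\le(\sigma_T+\sigma_C)^2$.*

The proof, in Section B.1, adapts the stability argument of Escande (2023), Brunel and Serres (2025) and Schötz (2026) to sampling without replacement.

### 3.2 A tail bound for convex criteria

To pass from moments to coverage we need a general result. Put $X=(Z_i-\pi_i)_{i\le N}$ and
$$W=\Big\{x\in\mathbb R^N:\sum_{i\in I_s}x_i=0\text{ for all }s\Big\},\qquad \mathcal P=\{x\in W:-\pi_i\le x_i\le1-\pi_i\}.$$
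Let $F,\varphi_1,\dots,\varphi_N$ be continuous functions on a Hadamard space $\mathcal X$. Suppose that
$$F_x=F-2\sum_ix_i\varphi_i$$
is strongly convex for every $x\in\mathcal P$. Let $\mu$ minimize $F$, let $\hat\mu$ minimize $F_X$, and put
$$\Delta=F_X(\mu)-F_X(\hat\mu)\ \ge\ d(\hat\mu,\mu)^2 .$$
We measure the noise in either of two ways, pairwise or anchored.

* **(P)** For $i\sim j$, the function $\varphi_i-\varphi_j$ is $D_{ij}$-Lipschitz. Put $\sigma^2=\sum_{i\sim j}\pi_s(1-\pi_s)D_{ij}^2/(N_s-1)$ and $\varepsilon=\max D_{ij}/\sigma$.
* **(A)** There are functions $\chi_s$ such that $\varphi_i-\chi_s$ is $L_i$-Lipschitz for $i\in I_s$, and $\min_sN_s\to\infty$. Put $\sigma^2=\sum_i\pi_i(1-\pi_i)L_i^2$ and $\varepsilon=2\max L_i/\sigma$.

**Theorem 2.** *Assume overlap and either (P) or (A), with $\sigma>0$ and $\varepsilon\to0$. Then for every $t\ge1.54$,*
$$\limsup\mathrm{pr}(\Delta>t\sigma^2)\le\mathrm{pr}(\chi_1^2>t).$$

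The proof is in Section B.2. Its outline is as follows. Convexity of all the $F_x$ forces the noise to be nearly affine on sublevel sets of $F$, which produces a limiting trace-class operator $A$. This operator may account for only part of $\sigma^2$. We generate $X$ by a continuous martingale and show that, once the leading directions of $A$ are held fixed by a penalty, the optimal value can grow only by the part of $\sigma^2$ that $A$ leaves unused.

### 3.3 Confidence intervals and hypothesis testing

We can now state our main result.

**Theorem 3.** *Consider any sequence of experiments with outcomes in Hadamard spaces. Assume overlap, $m_{as}\ge2$, $\sigma_a>0$, and*
$$\frac{\max_{i\sim j}d(r_{ai},r_{aj})}{N\sigma_a}\to0\qquad(a=T,C).\tag{3}$$
*Then*
$$\liminf\mathrm{pr}\{d(\hat\mu_T,\mu_T)+d(\hat\mu_C,\mu_C)\le z(\hat\sigma_T+\hat\sigma_C)\}\ge1-\alpha .\tag{4}$$
*In particular, $T_2\pm z(\hat\sigma_T+\hat\sigma_C)$ covers AATE with asymptotic probability at least $1-\alpha$.*

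*If also $\min_sN_s\to\infty$, then $\hat S_{as}^2$ may be replaced by the smaller sample Fréchet variance $\min_pm_{as}^{-1}\sum d(p,r_{ai})^2$, where the sum is over the units of stratum $s$ in arm $a$.*

See Section B.3 for the proof. With one stratum, (3) says that $\max d(r_{ai},r_{aj})^2/(NS_{a1}^2)\to0$, the usual condition for real outcomes. Rejecting when $T_2>z(\hat\sigma_T+\hat\sigma_C)$ gives an asymptotically valid test of the weak null hypothesis $\mathrm{AATE}=0$.

**Remark 1.** Because $M$ may vary, the theorem is uniform. For each $\eta,\alpha$ and $\iota>0$ there is an $\varepsilon_0>0$ such that coverage is at least $1-\alpha-\iota$ in every Hadamard space whenever both ratios in (3) are below $\varepsilon_0$.

**Remark 2.** If all $\pi_s$ are equal, the Cauchy–Schwarz inequality gives
$$(\hat\sigma_T+\hat\sigma_C)^2\le\sum_s\lambda_s^2\Big(\frac{\hat S_{Ts}^2}{m_{Ts}}+\frac{\hat S_{Cs}^2}{m_{Cs}}\Big).\tag{5}$$
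So the textbook form of Neyman's interval, based on the right side, is valid as it stands.

For medians, let $\nu_a$ be any minimizer of $\sum_id(\cdot,r_{ai})$, and put $\mathrm{AMTE}=d(\nu_T,\nu_C)$. Let $\hat f_a(p)$ be the average distance from $p$ to the outcomes observed in arm $a$, with the same weights as before. Define
$$G_a(p)=\sup_{q\ne p}\frac{\{\hat f_a(p)-\hat f_a(q)\}_+}{d(p,q)},\qquad b_a^2=\sum_s\lambda_s^2\Big(\frac1{m_{as}}-\frac1{N_s}\Big).$$
On $\mathbb R$, away from the data points, $G_a$ is the absolute value of the weighted sign statistic.

**Theorem 4.** *Assume overlap and $\min_sN_s\to\infty$. For arbitrary outcomes in Hadamard spaces, the set*
$$\{d(p,p'):G_T(p)+G_C(p')\le z(b_T+b_C)\}$$
*covers AMTE with asymptotic probability at least $1-\alpha$. With $\sqrt2z$ in place of $z$, it is enough that $N\to\infty$, so matched pairs are included.*

The next two results extend the pairwise version of Theorem 3 to a superpopulation and to positive curvature, both of which occur in Shin et al. (2024).

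**Proposition 1.** *Fix a separable Hadamard space, $\Xi$, and known weights $\lambda_s>0$. Given the strata and assignments, suppose the observed outcomes are independent, and those in cell $(a,s)$ have a fixed nondegenerate law $Q_{as}$ with finite second moment. Let $\mu_a$ be the Fréchet mean of $\sum_s\lambda_sQ_{as}$. If all $m_{as}\to\infty$, then (4) holds with $\hat\sigma_a^2=\sum_s\lambda_s^2\hat S_{as}^2/m_{as}$.*

**Proposition 2.** *Let the outcome spaces in Theorem 3 instead be complete CAT(1) spaces of diameter at most $D<\pi/2$. Then (4) holds with $z/\cos D$ in place of $z$.*

Proposition 2 covers small closed balls in spheres and, after rescaling, in Kendall's planar shape space. These three results are proved in Sections B.4 and B.5.

## 4 Examples

**Example 1 (the critical value is sharp).** Take $M=\mathbb R$, one stratum, and $r_{Ti}=c+c'r_{Ci}$ with $c'>0$ and $c$ large. The errors of the two arms are perfectly negatively correlated. Under (3), $(T_2-\mathrm{AATE})/(\sigma_T+\sigma_C)$ is therefore asymptotically standard normal. Coverage tends to exactly $1-\alpha$, whatever the ratio $\sigma_T/\sigma_C$.

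**Example 2 (unequal allocation).** Let $M$ consist of two lines whose origins are joined by a unit segment. Take two strata of equal size, with $\pi_1=0.1$ and $\pi_2=0.9$. The $r_{Ti}$ lie on the first line, split evenly between $\pm1$ in stratum 1 and equal to $0$ in stratum 2. The $r_{Ci}$ lie on the second line, with the roles of the strata reversed.

Then $\mathrm{AATE}=1$ and $\sigma_T=\sigma_C$, and $(T_2-1)/\sigma_T$ converges in law to $|g_1|+|g_2|$ for independent standard normals $g_1,g_2$. The right side of (5) is asymptotic to $2\sigma_T^2/0.9$. The nominal 95% textbook interval thus has limiting coverage
$$\{2\Phi(z/\sqrt{0.9})-1\}^2\approx0.924 .$$
With unequal allocation, one should add the two standard errors as in Theorem 3.

**Example 3 (no reduction to Hilbert space).** Give each edge of the incidence graph of a projective plane of order $q$ the length $\pi/3$. The graph has girth six, so the Euclidean cone over it is Hadamard (Bridson and Haefliger, 1999, II.3.14). Let the $r_{Ti}$ be the $N=q^2+q+1$ points of the plane, placed at radius one. Their mutual distances are $\sqrt3$.

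Consider a direction on an edge, at angle $\phi\in[0,\pi/3]$ from the edge's point vertex. The cosines of its angles to the outcomes sum to
$$\cos\phi+q\cos(2\pi/3-\phi)+q^2\cos(2\pi/3+\phi)\le(1-q)\cos\phi<0 .$$
Hence $\mu_T$ is the apex. If the treated units form a line of the plane, they all make angle $\pi/3$ with one direction, so $d(\hat\mu_T,\mu_T)\ge1/2$.

A uniformly random line has the same first- and second-order inclusion probabilities as a simple random sample of size $q+1$. For Hilbert-space vectors $\xi_i$ with $\|\xi_i-\xi_j\|\le c\,d(r_{Ti},r_{Tj})$, the mean over a random line therefore has mean squared error $O(c^2/q)$. So no such vectors, with $c$ independent of $q$, bound the error of $\hat\mu_T$ by that of their own sample mean at every assignment.

## 5 Conclusion

Nonpositive curvature is enough for Neyman's analysis of a randomized experiment, with the same critical value and the same regularity condition as on the line. The interval can be conservative, for instance when the mean sticks to a singular point. Our proof uses compactness and gives no rate for the coverage error. A dimension-free Berry–Esseen bound remains open, as does the extension to inexactly matched observational studies.

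# Supplementary materials

## A Miscellaneous

### A.1 Sums over sampled pairs

Let $0\le q_{ij}\le q_*$, and let $Y$ be the sum of $q_{ij}$ over the pairs in a simple random sample of size $m$. Then
$$\operatorname{var}Y\le2mq_*EY.\tag{A.1}$$
Indeed, the inclusion indicators of disjoint pairs have nonpositive covariance, and each sampled pair meets fewer than $2m$ sampled pairs.

### A.2 A martingale that generates the assignment

For a set of units $\Lambda$, put $\Lambda^s=\Lambda\cap I_s$. Let $P_\Lambda$ be the orthogonal projection onto the vectors of $W$ supported in $\Lambda$. Starting at $X_0=0$, run
$$dX_t=P_t\,d\mathsf B_t,\qquad P_t=P_{\Lambda(t)},\qquad\Lambda(t)=\{i:-\pi_i<X_{t,i}<1-\pi_i\},$$
where $\mathsf B$ is standard Brownian motion. Thus $X_t$ moves in a face of $\mathcal P$ until it hits a smaller face. This is a continuous version of the walks of Deville and Tillé (2004) and Lovett and Meka (2015).

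**Lemma 1.** *The walk is absorbed at a point $X_\infty$ with the law of $X$, and we identify the two. Moreover:*

*(a) $\mathrm{pr}\{i\in\Lambda(t)\}\le2^{1-t}$, $EP_t\preceq2^{1-t}I$, and $\Sigma:=\operatorname{cov}X=\int_0^\infty EP_t\,dt\preceq I$.*

*(b) For $0\le q_{ij}\le q_*$, put $q(\Lambda)=\sum_s|\Lambda^s|^{-1}\sum_{i<j\in\Lambda^s}q_{ij}$, with empty strata contributing zero, and let $\bar q=q(\{1,\dots,N\})$. Then $Eq(\Lambda(t))\le2^{1-t}\bar q$. The integral $\int_0^\infty q(\Lambda(t))dt$ has mean $\sum_{i\sim j}\pi_s(1-\pi_s)q_{ij}/(N_s-1)$ and variance at most $cq_*\bar q$, for an absolute constant $c$.*

*(c) If $h\in W$, $\|h\|=O(1)$ and $\|h\|_\infty\to0$, then $\int_0^\infty\|P_th\|^2dt-\langle h,\Sigma h\rangle\to0$ in $L^2$. If also $\langle h,\Sigma h\rangle\to v$, then $\langle h,X\rangle$ converges in law to $N(0,v)$.*

*Proof.* Since $\sum_{i\in I_s}(\pi_i+X_{t,i})$ is an integer, $|\Lambda^s(t)|\ne1$. An active coordinate therefore accumulates quadratic variation at rate $1-1/|\Lambda^s|\ge1/2$. Its expected remaining quadratic variation is at most $1/4$, so its expected remaining active time is at most $1/2$. Iterating Markov's inequality gives the first bound in (a), and hence absorption.

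The strata evolve independently, and the law is invariant under permutations within strata. This identifies the law of $X_\infty$. It also shows that $\Lambda^s(t)$ is uniform given its size. On the part of $W$ belonging to stratum $s$, $EP_t$ is the scalar
$$E(|\Lambda^s(t)|-1)_+/(N_s-1)\le\mathrm{pr}\{i\in\Lambda(t)\},$$
and $\Sigma$ is the scalar $\pi_s(1-\pi_s)N_s/(N_s-1)$. This proves (a).

Let $f_s(t)$ and $\bar q_s$ be the contributions of stratum $s$ to $q(\Lambda(t))$ and $\bar q$. Given $|\Lambda^s(t)|$, the mean of $f_s(t)$ is
$$\bar f_s(t)=\bar q_s(|\Lambda^s(t)|-1)_+/(N_s-1),$$
and by (A.1) its variance is at most $2q_*\bar f_s(t)$. This gives the bound on $Eq(\Lambda(t))$. It also shows that $\int\sum_s(f_s-\bar f_s)dt$ has $L^2$ norm at most $\int(2^{2-t}q_*\bar q)^{1/2}dt$.

Writing $X^s$ for the coordinates in $I_s$, Itô's formula gives
$$\int_0^\infty(|\Lambda^s(t)|-1)_+dt=N_s\pi_s(1-\pi_s)-2\int_0^\infty\langle X_t^s,dX_t^s\rangle .$$
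The last term has variance at most $4E\int|\Lambda^s(t)|dt\le2N_s$. Since $\bar q_s\le q_*(N_s-1)/2$, the integral $\int\bar f_sdt$ has variance at most $2q_*\bar q_s$. Summing the means and variances proves (b).

For (c), take $q_{ij}=(h_i-h_j)^2$, so that $q(\Lambda)=\|P_\Lambda h\|^2$. Then write $\langle h,X_t\rangle$ as a time-changed Brownian motion. ∎

## B Proofs

### B.1 Proof of Theorem 1

We work in the setting of Section 3.2. Subtract a constant so that $F(\mu)=0$, and let $\psi(p)$ be the orthogonal projection of $\varphi(p)-\varphi(\mu)$ onto $W$. Up to an additive constant, which we drop, $F_x=F-2\langle x,\psi\rangle$. Conditions (P) and (A) carry over to $\psi$.

If $p,p'$ minimize $F_x,F_{x'}$ for $x,x'\in\mathcal P$, adding the two quadratic growth inequalities gives
$$d(p,p')^2\le\langle x-x',\psi(p)-\psi(p')\rangle.\tag{B.1}$$

**Lemma 2.** *Assume (P). Suppose $cX\in\mathcal P$ for every assignment, and let $p$ minimize $F_{cX}$. Then $F(p)$ and $-F_{cX}(p)$ are both at least $d(p,\mu)^2$. Their sum, $2c\langle X,\psi(p)\rangle$, has mean at most $2c^2\sigma^2$.*

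*Proof.* The first claim is quadratic growth. For $i\sim j$, let $p'$ be the minimizer after exchanging $Z_i$ and $Z_j$. By (B.1), $d(p,p')\le|c|D_{ij}$, so
$$c(Z_i-Z_j)\{(\psi_i-\psi_j)(p)-(\psi_i-\psi_j)(p')\}\le c^2D_{ij}^2\,1\{Z_i\ne Z_j\}.$$
By symmetry, the left side has mean $2cE\{(Z_i-Z_j)(\psi_i-\psi_j)(p)\}$. The claim follows from $\mathrm{pr}(Z_i\ne Z_j)=2\pi_s(1-\pi_s)N_s/(N_s-1)$ and
$$\langle X,\psi\rangle=\sum_{i\sim j}N_s^{-1}(Z_i-Z_j)(\psi_i-\psi_j).\qquad∎$$

To prove Theorem 1, take
$$F_x^T=\sum_i\frac{\pi_i+x_i}{N\pi_i}d(\cdot,r_{Ti})^2,\qquad F_x^C=\sum_i\frac{1-\pi_i-x_i}{N(1-\pi_i)}d(\cdot,r_{Ci})^2 .\tag{B.2}$$
For $x\in\mathcal P$ these are convex combinations of squared distances, hence strongly convex. By (1), $F^T_x$ satisfies (P) with $D_{ij}=d(r_{Ti},r_{Tj})/(N\pi_s)$, which gives $\sigma=\sigma_T$. The control arm is analogous. Apply Lemma 2 with $c=1$, and then the triangle and Minkowski inequalities. ∎

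### B.2 Proof of Theorem 2

Divide the metric by $\sigma$ and the functions by $\sigma^2$, so that $\sigma=1$. Under (A), condition (P) holds with $D_{ij}=L_i+L_j$ and a variance parameter of at most $2$. Thus Lemma 2 gives the bound $4c^2$ in both cases. Define
$$\ell(\Lambda)=\sum_s\frac1{|\Lambda^s|}\sum_{i<j\in\Lambda^s}D_{ij}^2\ \text{ under (P)},\qquad \ell(\Lambda)=\sum_{i\in\Lambda}L_i^2\ \text{ under (A)}.$$
Overlap gives $\ell(\{1,\dots,N\})\le c_0^2:=2/\eta$. For $m$ Euclidean vectors $\xi_i$ with average $\bar\xi$, and any $\xi_0$,
$$\sum_i\|\xi_i-\bar\xi\|^2=\frac1m\sum_{i<j}\|\xi_i-\xi_j\|^2\le\sum_i\|\xi_i-\xi_0\|^2.\tag{B.3}$$
Using this, and the fact that $\psi_i$ is the average of $\psi_i-\psi_j$ over its stratum, we obtain
$$\|P_\Lambda\{\psi(p)-\psi(q)\}\|^2\le\ell(\Lambda)d(p,q)^2,\qquad\|\psi(p)-\psi(q)\|_\infty\le\varepsilon d(p,q).\tag{B.4}$$
In particular, $\psi$ is $c_0$-Lipschitz. Next,
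$$E\ell(\Lambda(t))\le2^{1-t}c_0^2,\qquad\int_0^\infty\ell(\Lambda(t))dt\to1\ \text{ in }L^1.\tag{B.5}$$
Under (P) this is Lemma 1(b). Under (A), use Lemma 1(a), and Lemma 1(b) with $q_{ij}=L_i^2+L_j^2$. The difference $\ell(\Lambda)-q(\Lambda)=\sum_s|\Lambda^s|^{-1}\sum_{i\in\Lambda^s}L_i^2$ has expected integral at most
$$c_0^2\max_s\frac1{N_s}\int_0^\infty\min(1,N_s2^{1-t})dt\to0 .$$

Call a positive semidefinite operator $\Gamma$ on $W$ *admissible* if $\operatorname{tr}(P_\Lambda\Gamma)\le\ell(\Lambda)$ for all $\Lambda$. These operators form a compact convex set, and have trace at most $c_0^2$. For a finitely supported probability measure $\nu$, define the Jensen gaps
$$J(\nu)=\int F\,d\nu-F(b(\nu)),\qquad r(\nu)=\int\psi\,d\nu-\psi(b(\nu)).$$

**Lemma 3.** *(a) For $h\in W$, $|\langle h,r(\nu)\rangle|\le J(\nu)\|h\|_\infty/(2\eta)$. Consequently*
$$\|r(\nu)\|^2\le\frac{\varepsilon J(\nu)}{2\eta}\int d(q,b(\nu))\,d\nu(q).$$

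*(b) Let $\gamma_1,\dots,\gamma_k$ be geodesics on $[0,1]$ with lengths $d_l$, and let $w_l>0$ sum to one. Suppose $J(\nu)\le J$ for all $\nu$ supported on these geodesics. Then there is a single admissible $\Gamma$ such that, for all $l$ and all $h\in W$,*
$$|\langle h,\psi(\gamma_l(1))-\psi(\gamma_l(0))\rangle|\le d_l\langle h,\Gamma h\rangle^{1/2}+\Big(\frac{2\varepsilon d_lJ}{\eta w_l}\Big)^{1/2}\|h\|.$$

*Proof.* For (a), apply Jensen's inequality to $F_x$ with $x=\pm\eta h/\|h\|_\infty\in\mathcal P$. Then take $h=r(\nu)$ and use (B.4).

For (b), put $\nu_t=\sum_lw_l\delta_{\gamma_l(t_l)}$ and $\beta(t)=b(\nu_t)$ for $t\in[0,1]^k$. The map $\beta$ is $w_ld_l$-Lipschitz in $t_l$. By Kirchheim (1994), at almost every $t$ there is a seminorm $|\cdot|_t$ with
$$d(\beta(t+v),\beta(t+v'))=|v-v'|_t+o(\|v\|+\|v'\|).$$
The quadrilateral inequality gives $|v+v'|_t^2+|v-v'|_t^2\le2|v|_t^2+2|v'|_t^2$. Applying this to $v+v'$ and $v-v'$ gives equality. So the seminorm is Euclidean, as in Korevaar and Schoen (1993).

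By Rademacher's theorem, the composition of a $D$-Lipschitz function with $\beta$ has at almost every $t$ a gradient of norm at most $D$ in the associated Euclidean quotient space. Let $\xi_i(t)$ be the gradient of $\psi_i\circ\beta$. By (B.3), the Gram matrix of the $\xi_i(t)$ is admissible. Let $\Gamma$ be its average over the cube. The vector $g_l=\int\partial_l(\psi\circ\beta)dt$ then satisfies
$$|\langle h,g_l\rangle|\le w_ld_l\langle h,\Gamma h\rangle^{1/2}.$$
Put $r_l=w_l\{\psi(\gamma_l(1))-\psi(\gamma_l(0))\}-g_l$. By (B.4), $\|r_l\|_\infty\le2\varepsilon w_ld_l$. Also, $r_l$ is the average over the other coordinates of $r(\nu_t)|_{t_l=1}-r(\nu_t)|_{t_l=0}$. Part (a) therefore gives $\|r_l\|^2\le J\|r_l\|_\infty/\eta$. Dividing by $w_l$ proves (b). ∎

**The limiting operator.** It suffices to bound the limit in Theorem 2 along an arbitrary free ultrafilter on the index $n$. From now on, "lim" and "eventually" refer to that ultrafilter. A bound that holds in the limit for every sequence of choices holds eventually for all choices, up to any fixed positive slack. Otherwise we could select a counterexample for each $n$.

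Fix $R\ge1$ and put $K=\{F\le R\}$. This is a closed convex subset of the ball of radius $\sqrt R$ about $\mu$. Let $H$ be the ultraproduct Hilbert space: its elements are bounded sequences $h_n\in W_n$ modulo null sequences, with inner product $\lim\langle h_n,g_n\rangle$. For sequences $q=(q_n)$ with $q_n\in K_n$, put $\Psi(q)=(\psi_n(q_n))\in H$ and $d(q,q')=\lim d(q_n,q_n')$.

Since $J\le R$ on $K$, Lemma 3(a) shows that $\Psi$ is affine along termwise geodesics. Define
$$\mathcal S=\{0\}\cup\Big\{\frac{\Psi(q')-\Psi(q)}{d(q,q')}:d(q,q')>0\Big\},\qquad|h|_*=\sup_{w\in\mathcal S}\langle h,w\rangle .$$
Thus $|h|_*\le c_0\|h\|$ is the Lipschitz constant of $\langle h,\Psi\rangle$.

**Lemma 4.** *There are orthonormal $e_j\in H$ and numbers $a_1\ge a_2\ge\dots>0$, possibly finitely many or none, such that $\sum a_j\le c_0^2$ and $|h|_*^2=\sum a_j\langle h,e_j\rangle^2$. Moreover, $\lim\|e_{j,n}\|_\infty=0$, and*
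$$\mathcal S\subset\mathcal E:=\Big\{\sum u_je_j:\sum u_j^2/a_j\le1\Big\},\qquad\Psi(q)\in\sqrt R\,\mathcal E .$$
*The largest size $m(\rho)$ of a $\rho$-separated subset of $\sqrt R\,\mathcal E$ satisfies $\rho^2\log m(\rho)\to0$ as $\rho\to0$.*

*Proof.* Lytchak and Schroeder (2007) showed that the Lipschitz norm on affine functions is Hilbertian. We give the argument in the form needed here.

Let $|h|_*,|g|_*>0$ and $0<c<1$. Choose pairs $(p,p')$ and $(q,q')$ along which $\langle h,\Psi\rangle$ and $\langle g,\Psi\rangle$ have slopes at least $c|h|_*$ and $c|g|_*$. Passing to subsegments, we may take their lengths to be $t|h|_*$ and $t|g|_*$ for some $t>0$. Let $v$ and $w$ be the corresponding increments of $\Psi$.

The midpoints of $[p,q]$, $[p',q]$, $[p',q']$ and $[p,q']$ form a quadrilateral whose squared diagonals sum to at most $t^2(|h|_*^2+|g|_*^2)/2$. The increments of $\Psi$ along the diagonals are $(v\pm w)/2$. Hence
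$$\begin{aligned}ct(|h|_*^2+|g|_*^2)&\le\Big\langle h+g,\frac{v+w}2\Big\rangle+\Big\langle h-g,\frac{v-w}2\Big\rangle\\&\le t\,(|h+g|_*^2+|h-g|_*^2)^{1/2}\Big(\frac{|h|_*^2+|g|_*^2}2\Big)^{1/2}.\end{aligned}$$
Letting $c\to1$ gives one direction of the parallelogram law, which is trivial if $|h|_*$ or $|g|_*$ vanishes. Substituting $h\pm g$ gives the other direction. So $|h|_*^2=\langle h,Ah\rangle$ for a bounded positive operator $A$.

For orthonormal $h^1,\dots,h^k$ and any $w^1,\dots,w^k\in\mathcal S$, Lemma 3(b) with equal weights and $J=R$ gives
$$\sum_l\langle h^l,w^l\rangle^2\le\lim\operatorname{tr}\Gamma_n\le c_0^2 .$$
Thus $\operatorname{tr}A\le c_0^2$. The spectral theorem gives the $a_j$ and $e_j$, and the two inclusions follow by duality. Each $e_j$ lies in the closed span of the $\Psi(q)$, on which the continuous seminorm $\lim\|h_n\|_\infty$ vanishes by (B.4).

Finally, split the ellipsoid after $k$ coordinates. The first $k$ contribute $O(k\log(1/\rho))$ to the logarithmic covering number. The remaining ellipsoid has Gaussian width at most $(R\sum_{j>k}a_j)^{1/2}$, so by Sudakov's inequality it contributes $O(\rho^{-2}R\sum_{j>k}a_j)$. Let $\rho\to0$ and then $k\to\infty$. ∎

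For fixed $k$, choose representatives $e_1,\dots,e_k\in W$ that are eventually orthonormal, and put $A_k=\sum_{j\le k}a_je_je_j^\top$.

**The value function.** For $y\in W$, define
$$V(y)=\sup_{q\in K}\{2\langle y,\psi(q)\rangle-F(q)\},\qquad\|y\|_K=\sup_{q\in K}|\langle y,\psi(q)\rangle| .$$
Let $\mathcal D=\{y\in\mathcal P:\|y\|_K\le\varepsilon^{-1/2}\}$, a compact convex neighborhood of $0$ in $W$.

For $y\in\mathcal P$, let $p(y)$ minimize $F_y$ on $K$. By (B.1), applied in $K$, the map $p$ is $c_0$-Lipschitz. So the convex function $V$ has the Lipschitz gradient $2\psi(p(y))$ in the interior of $\mathcal P$. Write $B(y)=\frac12\nabla^2V(y)$ where this gradient is differentiable.

The key step is that one admissible operator dominates both this local Hessian and the fixed operator $A_k$.

**Lemma 5.** *Fix $k$, $0<\delta<1/3$ and $\kappa>0$. Eventually, at every $y\in(1-\delta)\mathcal D$ where $B(y)$ exists, there is an admissible $\Gamma$ with*
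$$B(y)\preceq\Gamma,\qquad A_k\preceq\Gamma+\kappa I .$$

*Proof.* Let $\gamma>0$. The set $\mathcal S$ is totally bounded. So there are finitely many pairs of sequences $(q_l,q_l')$, $l\le n_2$, with positive limiting distances, such that eventually
$$\langle h,A_kh\rangle^{1/2}\le\max_l\frac{|\langle h,\psi(q_l')-\psi(q_l)\rangle|}{d(q_l,q_l')}+\gamma\|h\|\qquad(h\in W).\tag{B.6}$$
If $\mathcal S=\{0\}$, then $A_k=0$ and these pairs are omitted below.

Fix $n$ and $y$, and put $p=p(y)$. On $K$ we have $F_y-F_y(p)\le\omega:=R+4\varepsilon^{-1/2}$, and $\varepsilon\omega\to0$. Since $F_y-\delta F=(1-\delta)F_{y/(1-\delta)}$ is convex, every $\nu$ supported in $K$ satisfies
$$\delta J(\nu)\le\int\{F_y-F_y(p)\}\,d\nu.\tag{B.7}$$

Let $t>0$ be small and put $t'=t^{3/2}$. For $q\in K$, let $\tilde q$ be the point a fraction $t'$ of the way from $p$ to $q$. Then $F_y(\tilde q)-F_y(p)\le t'\omega$ and $d(\tilde q,\tilde q')\le t'd(q,q')$. Applying Lemma 3(a) and (B.7) to $(1-t')\delta_p+t'\delta_q$ gives
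$$\|\psi(\tilde q)-(1-t')\psi(p)-t'\psi(q)\|\le t'\{2\sqrt R\,\varepsilon\omega/(\eta\delta)\}^{1/2}.\tag{B.8}$$

Take any $h_1,\dots,h_{n_1}\in W$, and put $p_j=p(y+th_j)$. Since $F_{y+th_j}(p_j)\le F_{y+th_j}(p)$, we have $F_y(p_j)-F_y(p)=O(t^2)$. By (B.1),
$$d(p,p_j)^2\le t\langle h_j,\psi(p_j)-\psi(p)\rangle=t^2\langle h_j,Bh_j\rangle+o(t^2).\tag{B.9}$$

Now apply Lemma 3(b) simultaneously to the geodesics $[p,p_j]$, with weights $1/(2n_1)$, and $[\tilde q_l,\tilde q_l']$, with weights $1/(2n_2)$. By (B.7) and the convexity of $F_y$, we may take $J=\{t'\omega+O(t^2)\}/\delta$. Let $\Gamma$ be a limit point of the resulting operators as $t\to0$, with $n$ still fixed.

For the first family, the error term in Lemma 3(b) is $O(\sqrt{tt'})=o(t)$. With (B.9), this gives
$$\langle h_j,Bh_j\rangle\le\langle h_j,\Gamma h_j\rangle\qquad(j\le n_1).$$
For the second family, divide by $t'$ and use (B.8) and $t^2=o(t')$. This gives, for all $h$ and $l$,
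$$|\langle h,\psi(q_l')-\psi(q_l)\rangle|\le d(q_l,q_l')\langle h,\Gamma h\rangle^{1/2}+c(\varepsilon\omega)^{1/2}\|h\|,\tag{B.10}$$
where $c$ depends only on $n_2,R,\eta,\delta$.

The finite set $\{h_j\}$ was arbitrary. By compactness, some admissible $\Gamma$ satisfies both $B\preceq\Gamma$ and (B.10). Eventually, and uniformly in $y$, (B.6) then yields
$$\langle h,A_kh\rangle^{1/2}\le\langle h,\Gamma h\rangle^{1/2}+2\gamma\|h\| .$$
Since $\Gamma\preceq c_0^2I$, it suffices to have chosen $\gamma$ with $4c_0\gamma+4\gamma^2\le\kappa$. ∎

For $u\in\psi(K)$, define the Moreau envelope
$$U(y)=\min_{v\in W}\{V(y-v)-2\langle y-v,u\rangle+\kappa\|v\|^2\}.$$
It is convex, with Lipschitz gradient $2\kappa v(y)$, where $v(y)$ is the minimizer.

**Lemma 6.** *For all $y\in W$ and $q\in K$,*
$$U(y)\ge2\langle y,\psi(q)-u\rangle-F(q)-\|\psi(q)-u\|^2/\kappa,\qquad\|\nabla U(y)\|^2\le4\kappa\{U(y)+R\}.\tag{B.11}$$
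*Eventually, for every $u$, almost every $y\in(1-2\delta)\mathcal D$ and every $\Lambda$,*
$$0\le\tfrac12\operatorname{tr}\{P_\Lambda\nabla^2U(y)\}\le\ell(\Lambda)-\operatorname{tr}(P_\Lambda A_k)+2k\kappa.\tag{B.12}$$

*Proof.* The first inequality follows from the definition of $V$ by completing the square in $v$. The second follows from $V(y')-2\langle y',u\rangle\ge-R$, which holds for all $y'$.

Put $v=v(y)$ and $y'=y-v$. Optimality says that $2(\kappa v+u)\in\partial V(y')$. So $\kappa v+u$ lies in the closed convex hull of $\psi(K)$, and therefore
$$\|v\|_\infty\le2\sqrt R\,\varepsilon/\kappa,\qquad\|v\|_K\le2c_0^2R/\kappa .$$
Eventually $-v\in\delta\mathcal D$. For $y\in(1-2\delta)\mathcal D$ we then have $y'\in(1-\delta)\mathcal D$ and
$$\kappa v(y)=\psi(p(y'))-u .$$
In particular, $y$ is a Lipschitz function of $y'$. Lipschitz maps of $W$ preserve null sets, so $B=B(y')$ exists for almost every $y$. Differentiating the display gives
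$$B_U:=\tfrac12\nabla^2U(y)=(I+B/\kappa)^{-1}B .$$
Thus $B_U\preceq\kappa I$ and $B_U\preceq\Gamma$, where $\Gamma$ is given by Lemma 5 at $y'$.

Let $\Pi$ be the orthogonal projection onto the span of $P_\Lambda e_1,\dots,P_\Lambda e_k$. It has rank at most $k$, and satisfies $\Pi\preceq P_\Lambda$ and $\Pi e_j=P_\Lambda e_j$. Therefore
$$\operatorname{tr}(P_\Lambda B_U)\le k\kappa+\operatorname{tr}\{(P_\Lambda-\Pi)\Gamma\}\le2k\kappa+\ell(\Lambda)-\operatorname{tr}(\Pi A_k),$$
and $\operatorname{tr}(\Pi A_k)=\operatorname{tr}(P_\Lambda A_k)$. ∎

**Completion of the proof.** Put $\theta=1-3\delta$, and let $\zeta$ be the first time that $\|X_t\|_K$ reaches $\varepsilon^{-1/2}$. We have
$$2\eta\|X\|_K\le V(\eta X)+V(-\eta X)+R,$$
and the right side has bounded mean by Lemma 2. Doob's inequality gives $\mathrm{pr}(\zeta<\infty)\to0$.

Suppose $f$ has a Lipschitz gradient near $\theta\mathcal D$, and $0\le\frac12\operatorname{tr}(P_\Lambda\nabla^2f)\le g(\Lambda)$ almost everywhere there, for every $\Lambda$. Then for $t_1\le t_2\le\zeta$,
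$$f(\theta X_{t_2})-f(\theta X_{t_1})\le\theta\int_{t_1}^{t_2}\langle\nabla f(\theta X_t),dX_t\rangle+\int_{t_1}^{t_2}g(\Lambda(t))\,dt.\tag{B.13}$$
To see this, apply Itô's formula to mollifications of $f$. They satisfy the Hessian bound at every point of $\theta\mathcal D$, and converge there uniformly together with their gradients.

Fix $0<\iota<1$. Write $Y\lesssim Y'$ if $\lim\mathrm{pr}(Y>Y'+c\iota)\le c\iota$ for an absolute constant $c$. We choose $R,\delta,\tau,k,\rho$ in that order.

*Step 1: localization.* By Lemma 2, $\mathrm{pr}(\hat\mu\notin K)\le4/R$. When $\hat\mu\in K$,
$$\Delta\le V(\theta X)+2(1-\theta)\langle X,\psi(\hat\mu)\rangle .$$
The last term is nonnegative, with mean at most $12\delta$. For large $R$ and small $\delta$, therefore, $\Delta\lesssim V(\theta X)$.

*Step 2: truncation of time.* By Lemma 5, (B.13) applies to $V$ with $g=\ell$. By (B.4), its stochastic integral over $[\tau\wedge\zeta,\zeta]$ has variance at most $4R\int_\tau^\infty E\ell(\Lambda(t))dt$. So by (B.5), $V(\theta X)\lesssim V(\theta X_\tau)$ for large $\tau$.

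By Lemma 1(a), for every $k$,
$$E\langle X-X_\tau,A_k(X-X_\tau)\rangle=E\int_\tau^\infty\operatorname{tr}(P_tA_k)\,dt\le3c_0^22^{-\tau}.$$
Put $Y=\int_0^\tau\{\ell(\Lambda(t))-\operatorname{tr}(P_tA_k)\}dt$. By this bound, (B.5) and Lemma 1(c), we can fix $\tau$ so that also, for every $k$,
$$\langle X_\tau,A_kX_\tau\rangle+Y\lesssim\langle X,A_kX\rangle+1-\operatorname{tr}(A_k\Sigma).\tag{B.14}$$

*Step 3: a finite net.* Choose $k$ with $R\sum_{j>k}a_j\le\iota^3$. If $A=0$, take $k=0$ and read $1/a_k$ as zero. Put $\kappa=4\rho^2/\iota$. By Lemma 4, we can choose $\rho$ so small that
$$\frac{\kappa R}{a_k}+2k\kappa\tau<\iota,\qquad m(\rho)\exp\Big\{-\frac{\iota^2}{8\kappa(R+5)\tau}\Big\}\le\iota.\tag{B.15}$$

Let $u^1,\dots,u^m$ be a maximal $\rho$-separated subset of the range of $\Psi$, so that $m\le m(\rho)$. Write $u^l=\sum_ju_j^le_j$. Representatives of the $u^l$ in $\psi(K)$ eventually form a $2\rho$-net of $\psi(K)$. Let $U_l$ be the corresponding envelopes. By (B.11),
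$$V(y)\le\max_l\{U_l(y)+2\langle y,u^l\rangle\}+\iota.\tag{B.16}$$

Put $y_l=\sum_{j\le k}(u_j^l/a_j)e_j$ and $\beta_l=\sum_{j\le k}(u_j^l)^2/a_j\le R$. Since $F\ge d(\cdot,\mu)^2$, we have $\lim V(y_l)\le|y_l|_*^2=\beta_l$. Also $\lim\langle y_l,u^l\rangle=\beta_l$. Taking $v=-y_l$ in the definition of $U_l$ gives
$$\lim U_l(0)\le-\beta_l+\kappa R/a_k .$$

*Step 4: growth of the envelopes.* Apply (B.13) to $U_l$ with the bound (B.12). Stop at $\tau\wedge\zeta$, or earlier if $U_l(\theta X_t)$ reaches $5$. By (B.11), the stopped stochastic integral has quadratic variation at most $4\kappa(R+5)\tau$. By the exponential martingale inequality and (B.15), with probability at least $1-\iota$ none of these $m$ integrals ever exceeds $\iota$.

Suppose this event occurs, $\zeta=\infty$ and $\int_0^\infty\ell(\Lambda(t))dt\le2$. Then each stopped $U_l(\theta X_t)$ is at most $2+2\iota<5$, so the level $5$ is not reached by time $\tau$. Hence
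$$U_l(\theta X_\tau)\le-\beta_l+Y+2\iota\qquad\text{for all }l.\tag{B.17}$$

*Step 5: the linear terms.* Let $w^l=u^l-\sum_{j\le k}u_j^le_j$. We claim that
$$\lim E\max_l\langle X_\tau,w^l\rangle^2\le R\sum_{j>k}a_j\le\iota^3 .$$
If the expansions of the $w^l$ are cut off at $k'$, the Cauchy–Schwarz inequality bounds the maximum by $R\sum_{k<j\le k'}a_j\langle X_\tau,e_j\rangle^2$. Since $\operatorname{cov}X_\tau\preceq I$, this has the required mean, and the finitely many remainders vanish in limiting $L^2$ norm as $k'\to\infty$. This proves the claim.

Completing the square in the first $k$ coordinates gives
$$2\theta\sum_{j\le k}u_j^l\langle X_\tau,e_j\rangle-\beta_l\le\langle X_\tau,A_kX_\tau\rangle .$$
Together with (B.16) and (B.17), these bounds give $V(\theta X_\tau)\lesssim\langle X_\tau,A_kX_\tau\rangle+Y$. Steps 1 and 2 now yield
$$\Delta\lesssim\langle X,A_kX\rangle+1-\operatorname{tr}(A_k\Sigma).\tag{B.18}$$

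*Step 6: the tail.* For each $\kappa>0$, the right side of (B.12) is eventually nonnegative for all $\Lambda$. Integrate it along the walk over $[0,\tau']$ and take expectations and limits. Letting $\kappa\to0$ and then $\tau'\to\infty$ gives $\lim\operatorname{tr}(A_k\Sigma)\le1$.

By Lemmas 1(c) and 4, the vector $(\langle X,e_j\rangle)_{j\le k}$ is asymptotically Gaussian. So the right side of (B.18) converges in law to
$$Q=\sum_{j\le k}c_jg_j^2+1-\sum_{j\le k}c_j,\qquad c_j\ge0,\quad\sum_jc_j\le1,$$
with independent standard normals $g_j$. Multiplying the constant term by an independent $\chi_d^2/d$ and letting $d\to\infty$ shows that $Q$ satisfies (2). For small $\iota$, it follows that
$$\lim\mathrm{pr}(\Delta>t)\le\mathrm{pr}(\chi_1^2>t-c\iota)+c\iota$$
with an absolute constant $c$. Letting $\iota\to0$ proves Theorem 2. ∎

### B.3 Proof of Theorem 3

Give $\mathcal X=M\times M$ the squared metric $d(p,q)^2/\sigma_T+d(p',q')^2/\sigma_C$. With the notation of (B.2), put
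$$F_x(p,p')=F_x^T(p)/\sigma_T+F_x^C(p')/\sigma_C .$$
This is strongly convex for $x\in\mathcal P$. By (1), condition (P) holds with
$$D_{ij}^2=\frac{d(r_{Ti},r_{Tj})^2}{\sigma_TN^2\pi_s^2}+\frac{d(r_{Ci},r_{Cj})^2}{\sigma_CN^2(1-\pi_s)^2}.$$
Thus $\sigma^2=\sigma_T+\sigma_C$, and $\varepsilon\to0$ by (3). The Cauchy–Schwarz inequality gives
$$\{d(\hat\mu_T,\mu_T)+d(\hat\mu_C,\mu_C)\}^2\le(\sigma_T+\sigma_C)\Delta .$$
Theorem 2 now gives (4) with $\sigma_a$ in place of $\hat\sigma_a$, and the corresponding bound for all critical values near $z$.

Let $d_a=\max_{i\sim j}d(r_{ai},r_{aj})$. By (A.1) and independence across strata,
$$\operatorname{var}\hat\sigma_a^2\le4d_a^2\sigma_a^2/(\eta N)^2=o(\sigma_a^4).$$
So $\hat\sigma_a/\sigma_a\to1$ in probability, and (4) follows. The statement about AATE follows from the triangle inequality.

For the last assertion, let $o_{as}$ and $v_{as}$ be the Fréchet mean and variance of $(r_{ai})_{i\in I_s}$. Quadratic growth and the triangle inequality give $v_{as}\le S_{as}^2\le4v_{as}$, and Jensen's inequality gives $d(r_{ai},o_{as})\le d_a$. Redefine $\sigma_a$ with $v_{as}$ in place of $S_{as}^2$, which preserves (3). Repeat the argument under (A), with $\chi_s$ the function $\varphi_i$ of a unit whose outcomes are $(o_{Ts},o_{Cs})$.

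It remains to check consistency of the new $\hat\sigma_a$. The sample Fréchet variance equals
$$m_{as}^{-1}\sum d(o_{as},r_{ai})^2-\Delta_{as},$$
where $\Delta_{as}\ge0$ and, by Lemma 2, $E\Delta_{as}\le8v_{as}/m_{as}$. The terms $\Delta_{as}$ therefore contribute $o_p(\sigma_a^2)$. The other terms have weighted sum with mean $\sigma_a^2$. Since inclusion indicators have nonpositive covariances, its variance is at most $d_a^2\sigma_a^2/(\eta N)^2=o(\sigma_a^4)$. ∎

### B.4 Proof of Theorem 4

Let $f_x^T,f_x^C$ be defined by (B.2) with unsquared distances. On $M\times M$ with the usual product metric, put
$$F_x(p,p')=d(p,\nu_T)^2+d(p',\nu_C)^2+2t\{f_x^T(p)/\sqrt{b_T}+f_x^C(p')/\sqrt{b_C}\},\qquad t>0 .$$
Then $\mu=(\nu_T,\nu_C)$, and (A) holds with $\chi_s=0$ and
$$L_i^2=\frac{t^2}{N^2}\Big\{\frac1{\pi_i^2b_T}+\frac1{(1-\pi_i)^2b_C}\Big\}.$$
So $\sigma^2=t^2(b_T+b_C)$. Since $b_a^2\ge\eta/N$, we have $\varepsilon=O(N^{-1/2})$ for any choice of $t$.

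Move a distance $tG_a(\nu_a)/\sqrt{b_a}$ from $\nu_a$ along a geodesic that nearly attains $G_a(\nu_a)$. By convexity of $\hat f_a$,
$$\liminf_{t\to0}\frac\Delta{t^2}\ge\frac{G_T(\nu_T)^2}{b_T}+\frac{G_C(\nu_C)^2}{b_C}\ge\frac{\{G_T(\nu_T)+G_C(\nu_C)\}^2}{b_T+b_C}.$$
There are finitely many assignments. So for each $n$ we can choose $t$ such that $G_T(\nu_T)+G_C(\nu_C)>z(b_T+b_C)$ implies $\Delta>z^2\sigma^2$. Theorem 2 gives the first claim. For the second, use (P) with $D_{ij}=2L_i$, which doubles $\sigma^2$. ∎

### B.5 Proofs of Propositions 1 and 2

*Proof of Proposition 1.* Condition on the strata and assignments, and put
$$\sigma_a^2=\sum_s\frac{\lambda_s^2}{2m_{as}}\iint d^2\,dQ_{as}\,dQ_{as}.$$
The law of large numbers for U-statistics gives $\hat\sigma_a/\sigma_a\to1$ in probability.

Fix an integer $J\ge2$, and realize each observed cell as a simple random sample from $Jm_{as}$ independent draws. Given these draws, repeat the product construction of Section B.3, with the $2\Xi$ enlarged cells as strata. Each $\varphi_i$ now depends on only one factor. The two design variances are $(1-1/J)\sigma_a^2\{1+o_p(1)\}$. Also $\varepsilon\to0$ in probability, because the maximum of $m$ independent copies of a nonnegative integrable variable is $o_p(m)$.

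Theorem 2 therefore gives (4), and the corresponding bound for critical values near $z$, with the Fréchet means of the enlarged samples in place of the $\mu_a$. Schötz (2026, Theorem 3.1) shows that the Fréchet mean of independent $Y_i$ with weights $w_i$ has mean squared distance at most $\frac12\sum w_i^2E\,d(Y_i,Y_i')^2$ from the Fréchet mean of the mixture, where $Y_i'$ is an independent copy of $Y_i$. For the enlarged samples this bound is $\sigma_a^2/J$. Let $J\to\infty$. ∎

*Proof of Proposition 2.* Squared distances satisfy the strong convexity inequality with its last term multiplied by $c=D\cot D$ (Ohta, 2007, Proposition 3.1). The completed tangent cone at $\mu_a$ is Hadamard (Bridson and Haefliger, 1999, II.3.19). By angle comparison with the sphere, the logarithm map into this cone is $(D/\sin D)$-Lipschitz.

In a cone, the Fréchet mean of points $y_i$ with weights $w_i$ has norm $\sup_{|v|\le1}\sum w_i\langle y_i,v\rangle$. The first variation formula therefore shows that the population mean of the $\log r_{ai}$ is the apex. Let $\hat o_a$ be their weighted sample mean. Strong convexity along $[\mu_a,\hat\mu_a]$ and first variation give
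$$c\,d(\mu_a,\hat\mu_a)^2\le\sum_iw_i\langle\log r_{ai},\log\hat\mu_a\rangle\le|\hat o_a|\,d(\mu_a,\hat\mu_a),$$
where the $w_i$ are the sample weights. Apply Section B.3 to the product of the two cones, with each $D_{ij}$ multiplied by $D/\sin D$. The total inflation factor is $D/(c\sin D)=1/\cos D$. ∎
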